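\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\textbf{Optimal Scaling of Arbitrary Transformations: the Order of the Spectral Gap of TMCMC with a Random Updating Fraction on Every Product Target}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal scaling theory usually judges a high-dimensional Metropolis algorithm by the motion of one coordinate in stationarity. This can overestimate the spectral gap by a factor exponential in the dimension $d$. We prove that, on product targets, the discrepancy disappears when the fraction of updated coordinates is drawn at random from a logarithmic grid. The spectral gap then agrees, up to universal constants, with the efficiency of the slowest coordinate, and both are given by an explicit one-dimensional formula. This holds for every $d$, every target with independent components, and every Transformation-based Markov Chain Monte Carlo (TMCMC) algorithm, with no smoothness, convexity or moment assumption. It holds equally for every Metropolis--Hastings proposal that acts independently on the coordinates.

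The randomized algorithm attains, for all functions, the one-coordinate efficiency of the best fixed updating fraction, up to a factor of order $\log d$. An example shows that no state-independent rule for selecting coordinates can avoid this factor. For $i.i.d.$ targets, one innovation shared by all the coordinates is optimal, up to the same factor, among all joint distributions of innovations. The agreement between the two measures of efficiency extends to Markov random fields with bounded degree and bounded interactions whose Gibbs sampler has a gap of order $1/d$.
\end{abstract}

\section{Introduction}

A Markov Chain Monte Carlo (MCMC) algorithm that moves many coordinates at once must get all these moves through one accept/reject step. Optimal scaling theory asks how much progress is possible under this constraint. For random walk Metropolis (RWM) and a smooth $i.i.d.$ target, Roberts, Gelman and Gilks (1997) derived a diffusion limit for the first coordinate and maximized its speed. Their method has been extended to non-identical components (B\'edard, 2007), partial updating (Neal and Roberts, 2006), Gibbs measures (Breyer and Roberts, 2000) and discontinuous densities (Neal, Roberts and Yuen, 2012).

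In the Transformation-based MCMC (TMCMC) of Dutta and Bhattacharya (2014), all the coordinates are moved by deterministic transformations driven by a single random variable $\epsilon$. Dey and Bhattacharya (2017) obtained the diffusion limit for the additive transformation, with or without partial updating. They found an optimal acceptance rate of $0.439$, and a speed that is lower than that of RWM at the optimum but less sensitive to the scale. Their analysis raises three questions. What is the efficiency of a general transformation? Does the speed of one coordinate describe the convergence of the whole chain? How much is lost by using one $\epsilon$ in place of $d$ of them?

The second question has a satisfactory answer only for particular proposals. Spectral gap bounds for Gaussian RWM are given by Andrieu, Lee, Power and Wang (2024) and Andrieu and Power (2026), under regularity conditions and functional inequalities for the target. For Langevin and Hamiltonian proposals, the gap can be far smaller than the scaling limits suggest (Chewi et al., 2021; Lee, Shen and Tian, 2021). The closest earlier work that we know is of two kinds. Grazzi, Livingstone and Riou-Durand (2026) and Qin (2026) randomize the \emph{step size}. The former transfer a gap from a fixed-step chain that already has one, and the latter bounds the gap for the Langevin proposal. Qin, Ju and Wang (2023), Ascolani, Lavenant and Zanella (2024) and Secchi and Zanella (2025) compare Metropolis-within-Gibbs with the Gibbs sampler. Such a comparison needs a bound for the Metropolis kernel on each block, and for large blocks this is the problem at hand.

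We answer the three questions for product targets, at the level of orders of magnitude, by randomizing the \emph{fraction of coordinates} that are updated. Our main result, Theorem~\ref{thm:main}, determines the spectral gap of the resulting algorithm up to universal constants, for arbitrary components and arbitrary coordinatewise transformations. It shows that functions of one coordinate detect the order of the gap. We know of no earlier two-sided estimate of this generality for jointly accepted moves.

One consequence is easy to state. Consider any Metropolis--Hastings proposal that acts independently on the coordinates of a product target. Suppose that each one-dimensional chain has gap at least $\gamma$, and that the full update has \emph{average} acceptance rate $\alpha$. Then the randomized algorithm has gap at least a universal constant times
\[
\frac{\gamma}{\{1+\log(1/\alpha)\}\log(2d)} .
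\]
Nothing is assumed about the acceptance probability of the full update at atypical states.

The proof represents a jointly accepted move as an independence sampler on a random discrete cube, and establishes a weighted inequality on that cube. It also uses two borrowed ideas. One is the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981). The other is that random subsets of geometrically decreasing density isolate one element of an unknown set, as in Valiant and Vazirani (1986).

Section~\ref{sec:overview} defines the algorithms. Section~\ref{sec:product} contains the main theorem and an example showing that the randomization and the logarithm are both needed. Section~\ref{sec:iid} optimizes over all joint distributions of the innovations in the $i.i.d.$ case, and Section~\ref{sec:dep} treats a class of dependent targets. We return to the additive transformation in Section~\ref{sec:rwm} and conclude in Section~\ref{sec:conc}. The proofs are in the supplement at the end, whose sections carry the prefix ``S-''.

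\section{A brief overview of the algorithms}
\label{sec:overview}

Until Section~\ref{sec:dep}, the target is $\pi=\pi_1\otimes\cdots\otimes\pi_d$. Each $\pi_i$ is a probability measure, other than a point mass, on a standard Borel space.

\subsection{Coordinatewise moves and detailed balance}

At each iteration we draw an innovation $\epsilon$ from a distribution $\varrho$, independently of the current state $x$. Given $\epsilon$, a \emph{move} for coordinate $i$ consists of an auxiliary variable $b_i$, whose law may depend on $x_i$, and an involution $(x_i,b_i)\mapsto(x_i^*,b_i^*)$. The $b_i$ are independent given $(x,\epsilon)$. All spaces are standard Borel and all objects are jointly measurable.

Given $\epsilon$, let $\mu_i$ and $\mu_i^*$ be the laws of $(X_i,b_i)$ and $(X_i^*,b_i^*)$ when $X_i\sim\pi_i$, and put
\[
\eta_i=\log\frac{d\mu_i^*}{d\mu_i}.
\]
Here both densities are taken with respect to $\mu_i+\mu_i^*$. Thus $\eta_i\in[-\infty,\infty]$, and $\eta_i$ changes sign under the involution. To update a set $S$ of coordinates, we propose $x_i^*$ for all $i\in S$ and accept the whole proposal with probability
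\begin{equation}\label{eq:acc}
1\wedge\exp\Big(\sum_{i\in S}\eta_i\Big).
\end{equation}
This rule satisfies detailed balance (Tierney, 1998).

In TMCMC, $b_i\in\{-1,0,1\}$ and the involution is $(x_i,b_i)\mapsto(T^{b_i}(x_i,\epsilon),-b_i)$, where $T^{+1}$ and $T^{-1}$ are mutually inverse and $T^0$ is the identity. Then $e^{\eta_i}$ is the product of the density ratio, the Jacobian and the ratio of the move-type probabilities. This covers the additive and multiplicative transformations and their mixtures. Any one-dimensional Metropolis--Hastings proposal is also a move: take $b_i$ to be the proposed value and let the involution exchange $x_i$ and $b_i$.

\subsection{TMCMC within Gibbs with a random updating fraction}

For $0<c\le1$, let $P_c$ be the kernel in which each coordinate enters $S$ independently with probability $c$. This is the TMCMC within Gibbs of Dey and Bhattacharya (2017), and $P_1$ is the full update. We study
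\begin{equation}\label{eq:Pcirc}
P^\circ=\frac1J\sum_{k=1}^{J}P_{2^{-k}},\qquad J=\lceil\log_2(2d)\rceil .
\end{equation}
An iteration of $P^\circ$ has one accept/reject step, and the randomization needs no tuning.

\subsection{Two measures of efficiency}

For a $\pi$-reversible kernel $P$, let $\cE_P(F)=\frac12\iint\{F(y)-F(x)\}^2\pi(dx)P(x,dy)$, and define
\[
\Gap(P)=\inf_F\frac{\cE_P(F)}{\Var_\pi F},\qquad
\Gap_1(P)=\min_i\inf_u\frac{\cE_P(u(x_i))}{\Var_\pi u(X_i)} .
\]
The infima are over non-constant square-integrable functions. Clearly $\Gap(P)\le\Gap_1(P)$. The quantity $\Gap_1$ is a normalized expected squared jump of one coordinate in stationarity, and so it is the finite-dimensional counterpart of the diffusion speed.

The kernel $P^\circ$ is a positive operator (Section~\ref{S:lower}). Hence $1-\Gap(P^\circ)$ is its rate of convergence in $L^2(\pi)$.

\section{Optimal scaling when the target is a product of independent components}
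\label{sec:product}

Given $\epsilon$ and $0<s<1$, define
\begin{equation}\label{eq:H}
H_{j,\epsilon}(s)=1-E\big(e^{s\eta_j}\mid\epsilon\big)
=E\left(1-\frac{\cosh\{(\frac12-s)\eta_j\}}{\cosh(\eta_j/2)}\;\Big|\;\epsilon\right),
\end{equation}
where the ratio is $0$ if $|\eta_j|=\infty$. The second equality is checked in Section~\ref{S:upper}. The integrand on the right is nonnegative, concave in $s$, and symmetric about $s=\frac12$. The value $H_{j,\epsilon}(\frac12)$ is the squared Hellinger distance between the forward and backward laws $\mu_j$ and $\mu_j^*$.

We call
\[
\Delta_\epsilon(\lambda)=\sum_{j=1}^dH_{j,\epsilon}\Big(\frac1{2+\lambda}\Big),\qquad 0\le\lambda<\infty,
\]
the \emph{defect} of the proposal. By concavity and symmetry,
\begin{equation}\label{eq:mono}
\Delta_\epsilon(\lambda)\ \text{is nonincreasing and}\ (2+\lambda)\Delta_\epsilon(\lambda)\ \text{is nondecreasing in }\lambda .
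\end{equation}
Now divide the acceptance probability of each one-dimensional chain by one plus the defect. The resulting Dirichlet forms and their smallest gap are
\begin{equation}\label{eq:Q}
\cQ_i(u)=\frac12E\left[\{u(X_i^*)-u(X_i)\}^2\,\frac{1\wedge e^{\eta_i}}{1+\Delta_\epsilon(|\eta_i|)}\right],
\qquad
\Lambda=\min_i\inf_u\frac{\cQ_i(u)}{\Var_{\pi_i}u}.
\end{equation}
The expectation is over $\epsilon$, $X_i$ and $b_i$, and the integrand is $0$ when $\eta_i=-\infty$. The defect is evaluated at $|\eta_i|$ because a very favourable move in one coordinate can pay for unfavourable moves in the others.

The following theorem is proved in Sections~\ref{S:upper}--\ref{S:lower}.

\begin{theorem}\label{thm:main}
There is a universal constant $a>0$ such that, for every $d\ge1$, every product target, every choice of moves and every $\varrho$,
\begin{equation}\label{eq:main}
a\,\frac{\Lambda}{J}\ \le\ \Gap(P^\circ)\ \le\ \Gap_1(P^\circ)\ \le\ 2e^3\,\frac{\Lambda}{J}.
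\end{equation}
Moreover, $\Gap_1(P_c)\le e^2\Lambda$ for every $c\in(0,1]$.
\end{theorem}

Our proof gives $a=10^{-10}$; we have not tried to optimize this value.

\begin{corollary}\label{cor:simple}
In the set-up of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] $\Gap(P^\circ)\ge a\,e^{-2}J^{-1}\sup_c\Gap_1(P_c)$.
\item[(ii)] Suppose that the chain that moves coordinate $i$ alone has gap at least $\gamma$ on $L^2(\pi_i)$, for every $i$. Suppose also that the stationary acceptance rate of $P_1$, given $\epsilon$, is almost surely at least $\alpha>0$. Then
\[
\Gap(P^\circ)\ge\frac{a\,\gamma}{\{1+\log(1/\alpha)\}J}.
\]
\end{enumerate}
\end{corollary}

The forms $\cQ_i$ also determine the order of the integrated autocorrelation times, even when there is no gap.

\begin{corollary}\label{cor:var}
In the set-up of Theorem~\ref{thm:main}, let $h\in L^2(\pi_i)$ have mean zero. Put $v(h)=\sup_u\{2\pi_i(hu)-\cQ_i(u)\}\in[0,\infty]$. Then the asymptotic variance of the ergodic averages of $h(x_i)$ under $P^\circ$ lies between $Jv(h)/(2e^3)$ and $2Jv(h)/a$.
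\end{corollary}

\subsection{The randomization and the logarithm are both necessary}

Let $d\ge4$. On the circle $\mathbb R/\mathbb Z$, let $f$ be the density proportional to $1+\mathbf 1_I$, where $I=[0,1/d)$, and take $d$ independent components with this density. Consider additive TMCMC, $x_i^*=x_i+b_i\epsilon$, with fair signs $b_i$ and $\epsilon$ uniform on $[\frac14,\frac12]$.

\begin{theorem}\label{thm:example}
For this target and these moves:
\begin{enumerate}
\item[(i)] the full update has acceptance rate at least $1/8$ and $\Gap_1(P_1)\ge1/48$, but $\Gap(P_1)\le2^{1-d}$;
\item[(ii)] $\Gap(P_c)\le2(\log d)/d$ for every $c$;
\item[(iii)] $\Gap(P^\circ)\ge a/(48e^2J)$;
\item[(iv)] if $S$ and separate step sizes $\epsilon_1,\ldots,\epsilon_d\in[\frac14,\frac12]$ are drawn from any joint law that does not depend on the state, then the gap is at most $4/\log_2d$.
\end{enumerate}
\end{theorem}

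The proof is in Section~\ref{S:example}. Part (iv) shows that no state-independent way of selecting coordinates can improve the order of the factor $J$ in Corollary~\ref{cor:simple}.

\section{Optimality of a single innovation for $i.i.d.$ random variables}
\label{sec:iid}

Suppose that $\pi_1=\cdots=\pi_d$, and that the same family of moves, indexed by a set $\mathbb S$, is available to every coordinate. Let $\mathcal P$ be the following class of algorithms. The set $S$ and innovations $\epsilon_1,\ldots,\epsilon_d\in\mathbb S$ are drawn from an arbitrary joint law, independently of the state. Move $\epsilon_i$ is applied to each $i\in S$, with the $b_i$ conditionally independent, and the result is accepted with probability \eqref{eq:acc}. For the additive transformation with fair signs, $\mathcal P$ contains RWM, additive TMCMC, and all their random scan within-Gibbs versions.

For a law $\varrho$ on $\mathbb S$, let $P^\circ_\varrho\in\mathcal P$ be the algorithm \eqref{eq:Pcirc} with one innovation $\epsilon\sim\varrho$ shared by all the coordinates. Let $\Lambda(\varrho)$ be the corresponding value in \eqref{eq:Q}. The next result is proved in Section~\ref{S:iid}.

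\begin{theorem}\label{thm:iid}
For every $i.i.d.$ target and every $P\in\mathcal P$, there is a law $\varrho$ on $\mathbb S$ with $\Lambda(\varrho)\ge\Gap_1(P)/(4e^2)$. In particular,
\[
\Gap(P^\circ_\varrho)\ge\frac{a}{4e^2J}\,\Gap(P).
\]
\end{theorem}

\begin{corollary}
For every $i.i.d.$ target, with $\Lambda^*=\sup_\varrho\Lambda(\varrho)$,
\[
a\Lambda^*/J\ \le\ \sup_{P\in\mathcal P}\Gap(P)\ \le\ 4e^2\Lambda^* .
\]
\end{corollary}

Both ends can be attained, up to constants. The lower end is attained in Theorem~\ref{thm:example}. The upper end is attained by the same moves with $f$ uniform and the $\epsilon_i$ independent. The full update is then a product chain, whose gap is bounded below uniformly in $d$.

\section{Extension to a dependent family of distributions}
\label{sec:dep}

Suppose first that $d\pi/d\pi_0\propto e^{-\Psi}$, where $\pi_0$ is a product measure and $\Psi$ is bounded. We keep the same moves and subtract the change in $\Psi$ from the exponent in \eqref{eq:acc}. Every Dirichlet form and every variance is then multiplied by a factor between the infimum and the supremum of $d\pi/d\pi_0$. Hence Theorem~\ref{thm:main} remains valid, with $\Lambda$ computed under $\pi_0$ and the constants changed by at most $\exp(\sup\Psi-\inf\Psi)$. This is the perturbation argument of Holley and Stroock (1987).

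We now allow a total interaction of order $d$. Let
\begin{equation}\label{eq:mrf}
\pi(dx)\propto\exp\Big\{-\sum_{j\sim k}\Psi_{jk}(x_j,x_k)\Big\}\prod_{j=1}^d\pi_j(dx_j),\qquad|\Psi_{jk}|\le K,
\end{equation}
where the sum is over the edges of a graph of maximal degree $D$. The measures $\pi_j$ and the moves remain arbitrary. As before, the move of a coordinate does not depend on the other coordinates.

Greedy colouring divides the sites into at most $(D+1)^3$ classes such that distinct sites of one class are at distance at least four. In this section, $P_c$ chooses a class uniformly, selects each of its sites with probability $c$, and accepts or rejects jointly with the Metropolis--Hastings ratio for $\pi$. We define $P^\circ$ by \eqref{eq:Pcirc}.

\begin{theorem}\label{thm:mrf}
Let $\pi$ be of the form \eqref{eq:mrf}, and suppose that its single-site random scan Gibbs sampler has gap at least $\kappa/d$, where $0<\kappa\le1$. There is a constant $a(D,K)>0$, depending only on $D$ and $K$, such that
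\[
\Gap(P^\circ)\ \ge\ a(D,K)\,\kappa\,\max\Big\{\Gap_1(P^\circ),\ \frac1J\sup_c\Gap_1(P_c)\Big\}.
\]
\end{theorem}

The proof is in Section~\ref{S:mrf}.

\section{Comparison with RWM}
\label{sec:rwm}

We illustrate formula \eqref{eq:Q} with the additive transformation on the real line. Let the components be $i.i.d.$ with density $f$, let the signs be fair, and let the shared $\epsilon$ be uniform on $(0,\sigma)$. Put
\[
\delta(\epsilon)=1-\int\sqrt{f(x)f(x+\epsilon)}\,dx .
\]

\begin{corollary}\label{cor:add}
Assume that $f$ is unimodal with finite variance, and that one-dimensional RWM with increments uniform on $(-1,1)$ has a positive gap. Assume also that $\delta(\epsilon)\asymp\epsilon^\beta$ on $(0,1]$, for some $0<\beta\le2$. Then, with constants depending only on $f$,
\[
\Gap(P^\circ)\asymp\frac{\sigma^2}{(1+d\sigma^\beta)\log(2d)}\qquad(d\ge1,\ 0<\sigma\le1).
\]
\end{corollary}

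The proof is in Section~\ref{S:add}. The normal and Laplace densities have $\beta=2$. In this case every scale between $d^{-1/2}$ and $1$ gives a gap of the same order, $1/\{d\log(2d)\}$. The uniform and exponential densities have $\beta=1$. Up to the logarithm, the choice $\sigma=1/d$ then gives the rate $d^{-2}$ of Neal, Roberts and Yuen (2012), while $\sigma=1$ gives $d^{-1}$.

By contrast, full-update RWM with independent increments uniform on $(-\sigma,\sigma)$ has acceptance rate at most $\{1-E\delta(\epsilon)\}^d$, because $1\wedge e^y\le e^{y/2}$. Its gap is at most twice its acceptance rate, and so it is exponentially small in $d\sigma^\beta$.

\section{Conclusion}
\label{sec:conc}

On product targets, once the updating fraction is randomized, one-coordinate calculations in stationarity give the order of the spectral gap for every transformation. For $i.i.d.$ targets, the restriction of TMCMC to a single innovation costs at most a logarithmic factor.

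These results determine orders of magnitude, and they do not produce constants such as $0.439$. They also leave open the case of signs that are dependent given the innovations, and that of targets with dense or unbounded interactions.

\newpage
\setcounter{section}{0}
\renewcommand\thesection{S-\arabic{section}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

We write $\cE_c$ and $\cE^\circ$ for the Dirichlet forms of $P_c$ and $P^\circ$.

\section{The upper bounds in Theorem \ref{thm:main}}
\label{S:upper}

Fix $\epsilon$. We first check \eqref{eq:H}. The measure $\bar\mu_j=(\mu_j+\mu_j^*)/2$ is invariant under the involution, and $d\mu_j/d\bar\mu_j=2/(1+e^{\eta_j})$. Averaging over the involution gives
\[
Ee^{s\eta_j}=\int\frac{e^{s\eta_j}+e^{(1-s)\eta_j}}{1+e^{\eta_j}}\,d\bar\mu_j
=\int\frac{\cosh\{(\frac12-s)\eta_j\}}{\cosh(\eta_j/2)}\,d\bar\mu_j .
\]
A function invariant under the involution has the same integral under $\bar\mu_j$ and $\mu_j$, so \eqref{eq:H} follows. In the same way, for every invariant $g\ge0$,
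\begin{equation}\label{eq:half}
E\big[g/(1+e^{|\eta_j|})\big]=\tfrac12E\big[(1\wedge e^{\eta_j})\,g\big].
\end{equation}

Now fix $S\ni i$ and a value of $(X_i,b_i)$ with $\eta_i$ finite, and put $s_i=1/(2+|\eta_i|)$. If $\eta_i\ge0$, use $1\wedge e^y\le e^{s_iy}$. If $\eta_i<0$, use $1\wedge e^y\le e^{(1-s_i)y}$. Since $s_i|\eta_i|\le1$ and $H_{j,\epsilon}(s)=H_{j,\epsilon}(1-s)$, both cases give
\begin{equation}\label{eq:tag}
E\Big[1\wedge\exp\Big(\sum_{j\in S}\eta_j\Big)\,\Big|\,X_i,b_i\Big]
\le e\,(1\wedge e^{\eta_i})\prod_{j\in S\setminus\{i\}}\{1-H_{j,\epsilon}(s_i)\}.
\end{equation}
Write $\Delta=\Delta_\epsilon(|\eta_i|)$. Under $P_c$, the mean of $\mathbf 1\{i\in S\}$ times the last product is
\[
c\prod_{j\ne i}\{1-cH_{j,\epsilon}(s_i)\}\le c\,e^{-c(\Delta-1)}\le e^2c\,e^{-c(1+\Delta)} .
\]
For $y>0$ we have $ce^{-cy}\le1/(ey)$ and $\sum_k2^{-k}\exp(-2^{-k}y)\le2\int_0^\infty e^{-cy}dc=2/y$. Therefore
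\begin{equation}\label{eq:upper}
\cE_c(u(x_i))\le e^2\cQ_i(u),\qquad J\cE^\circ(u(x_i))\le2e^3\cQ_i(u).
\end{equation}
This proves the upper bounds. \qed

\section{Two lemmas}
\label{S:lemmas}

\subsection{An inequality on the discrete cube}

Let $\lambda_1,\ldots,\lambda_n\in[0,\infty]$, and put
\[
\theta_j=\tanh\frac{\lambda_j}2,\qquad m_j=\frac{1-\theta_j}2=\frac1{1+e^{\lambda_j}},\qquad
v_j=\log\cosh\frac{\lambda_j}2=-\frac12\log(1-\theta_j^2).
\]
On $\{-1,1\}^n$, let $\av{\cdot}$ denote the uniform average, and define
\[
w(z)=\prod_j(1+\theta_jz_j),\qquad G_i(z)=2z_i\prod_{j\ne i}(1+\theta_jz_j),\qquad\partial_i\varphi=\av{G_i\varphi}.
\]
Thus $\partial_i\varphi$ is the difference between the values of $\varphi$ at $z_i=1$ and $z_i=-1$, averaged over the other coordinates under the density $w$. The independence sampler for $w$ with uniform proposals has Dirichlet form
\[
\cD(\varphi)=\frac12\,4^{-n}\sum_{z,z'}\{w(z)\wedge w(z')\}\{\varphi(z)-\varphi(z')\}^2 .
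\]
When $\lambda_i<\infty$, let $N_i$ be the least size of a set $T\not\ni i$ such that
\begin{equation}\label{eq:N}
\sum_{j\notin T\cup\{i\}}v_j\le\frac{2+\lambda_i}4 .
\end{equation}

\begin{lemma}\label{lem:cube}
With $C_0=5\times10^5$, every $\varphi$ satisfies
\[
\sum_{i:\lambda_i<\infty}8^{-N_i}m_i(\partial_i\varphi)^2\le C_0\,\cD(\varphi).
\]
\end{lemma}

\begin{proof}
Fix $i$ with $\lambda_i<\infty$. Let $T$ attain $N_i$, and let $V$ be the left side of \eqref{eq:N}. The values of $\prod_{j\notin T\cup\{i\}}(1+\theta_jz_j)$ at $z$ and at $-z$ have product $e^{-2V}$, so one of them is at least $e^{-V}$. Requiring also that $z_j=1$ on $T\cup\{i\}$, we see that the set $\{w\ge e^{-V}\}$ has uniform measure at least $2^{-N_i-2}$.

Restrict $z'$ to this set in $\cD(\varphi)$, and let $\bar\varphi$ be the mean of $\varphi$ over it. Jensen's inequality gives
\[
\cD(\varphi)\ge2^{-N_i-3}\av{(w\wedge e^{-V})(\varphi-\bar\varphi)^2}.
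\]
If $\av G=0$ and $G$ vanishes wherever $w$ does, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:hub}
\av{G\varphi}^2\le2^{N_i+3}\,\cD(\varphi)\,\big\{\av{G^2/w}+e^V\av{G^2}\big\},
\end{equation}
with $0/0=0$. Since $\theta_j^2\le2v_j$, we also have
\begin{equation}\label{eq:Pi}
\Pi:=\prod_{j=1}^n(1+\theta_j^2)\le2^{N_i+1}e^{2V}.
\end{equation}
For $i\ne k$ with $\lambda_i,\lambda_k<\infty$, averaging one coordinate at a time gives
\begin{equation}\label{eq:gram}
\av{G_i^2/w}=\frac4{1-\theta_i^2}\le\frac2{m_i},\quad\av{G_iG_k/w}=0,\quad
\av{G_i^2}\le4\Pi,\quad0\le\av{G_iG_k}\le4\theta_i\theta_k\Pi .
\end{equation}

\emph{Indices with $5<\lambda_i<\infty$.} Take $G=G_i$ in \eqref{eq:hub}. By \eqref{eq:N}, \eqref{eq:Pi} and \eqref{eq:gram},
\[
e^V\av{G_i^2}\le8\cdot2^{N_i}e^{3V}\le36\cdot2^{N_i}/m_i .
\]
Hence $m_i(\partial_i\varphi)^2\le304\cdot4^{N_i}\cD(\varphi)$. If $j\ne i$ and $\lambda_j\ge\lambda_i$, then $v_j\ge\lambda_i/2-\log2>(2+\lambda_i)/4$, so $j$ must belong to $T$. The index with the $k$-th largest $\lambda_i$ therefore has $N_i\ge k-1$. Thus $\sum2^{-N_i}\le2$ over these indices, and together they contribute at most $608\,\cD(\varphi)$.

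\emph{Indices with $\lambda_i\le5$.} Summing over these indices only, put
\[
\Sigma=\sum m_i(\partial_i\varphi)^2,\qquad G=\sum m_i(\partial_i\varphi)G_i .
\]
Then $\av{G\varphi}=\Sigma$. By \eqref{eq:gram} and $m_i\le\frac12$,
\[
\av{G^2/w}\le2\Sigma,\qquad
\av{G^2}\le4\Pi\Big(1+\sum_j\theta_j^2\Big)\sum m_i^2(\partial_i\varphi)^2\le2\Pi^2\Sigma .
\]
Apply \eqref{eq:hub} and \eqref{eq:Pi} at the index of this group with the smallest $N_i$, say $N$. Since $V\le7/4$, we obtain
\[
\Sigma\le(16+64e^{35/4})\,8^N\cD(\varphi).
\]
These indices therefore contribute at most $(16+64e^{35/4})\cD(\varphi)$. Adding the two contributions proves the lemma.
\end{proof}

\subsection{A bound on the number of deleted coordinates}

\begin{lemma}\label{lem:trim}
Let $\xi_1,\ldots,\xi_n\in[0,\infty]$ be independent, with $\sum_jE(1\wedge\xi_j)\le1/64$. Let $N$ be the least number of terms that must be deleted to leave a sum of at most $1$. Then $E8^N\le2$.
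\end{lemma}

\begin{proof}
For $k\ge1$, put $Y=\sum_j1\wedge(k\xi_j)$, so that $EY\le k/64$. Suppose that $N\ge k$. Either at least $k$ terms exceed $1/k$, or the terms not exceeding $1/k$ have a sum greater than $1$. In both cases $Y\ge k$. The summands of $Y$ are independent and lie in $[0,1]$, so $E64^Y\le\exp(63EY)\le e^k$. Hence $\Pr(N\ge k)\le(e/64)^k$, and $E8^N\le\sum_{k\ge0}(e/8)^k<2$.
\end{proof}

\section{The lower bound in Theorem \ref{thm:main}}
\label{S:lower}

For a set $U$ of coordinates, let $E_U$ denote integration over those coordinates. A bounded function $F$ has the orthogonal decomposition
\[
F=\sum_{A\subseteq\{1,\ldots,d\}}F_A,\qquad F_A=E_{A^c}\prod_{j\in A}(\mathrm{Id}-E_{\{j\}})F .
\]
We shall prove that, whenever $2^J\ge2d$,
\begin{equation}\label{eq:star}
J\cE^\circ(F)\ge a\sum_{A\ne\emptyset}\frac1{|A|}\sum_{i\in A}E\,\cQ_i(F_A).
\end{equation}
Here $\cQ_i$ acts on the variable $x_i$, and $E$ averages over the other variables. For $i\in A$, the function $F_A$ is centred in $x_i$, so $E\cQ_i(F_A)\ge\Lambda\,\pi(F_A^2)$. Thus \eqref{eq:star} gives $J\cE^\circ(F)\ge a\Lambda\Var_\pi F$. All the forms involved are continuous on $L^2(\pi)$, so both inequalities extend to unbounded $F$, and the theorem follows.

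\subsection{Reduction to a random cube}

Fix $\epsilon$ and $r\in(0,1]$. Under $P_{r/2}$, the set $S$ can be generated in two stages. First select each coordinate with probability $r$, obtaining a set $R$. Then let $S$ be a uniform subset of $R$.

Let $\omega_j=(X_j,b_j)\sim\mu_j$ independently, and put $\lambda_j=|\eta_j(\omega_j)|$. Label the two points $\omega_j,\omega_j^*$ as $\omega_j^{+1},\omega_j^{-1}$ in such a way that $\eta_j(\omega_j^{+1})=-\lambda_j$, tossing a fair coin if $\lambda_j=0$. Let $z_j$ be the label given to $\omega_j$. Because $d\mu_j^*/d\mu_j=e^{\eta_j}$, the conditional odds of $z_j=-1$ against $z_j=1$, given the labelled pair, are $e^{-\lambda_j}$.

Condition on $R$, on the labelled pairs for $j\in R$, and on $X_j$ for $j\notin R$. Then $F(X)$ is a function $\varphi(z)$ on $\{-1,1\}^R$, and $z$ has the density $w$ of Section~\ref{S:lemmas}. The proposal reverses the signs in $S$, so it is a uniform point $z'$ independent of $z$. The acceptance probability \eqref{eq:acc} equals $1\wedge\{w(z')/w(z)\}$. Hence the Dirichlet form of $P_{r/2}$, for this $\epsilon$, is
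\[
\cE_{r/2,\epsilon}(F)=E\,\cD(\varphi).
\]
Since $w(z)\wedge w(z')$ is a positive semidefinite kernel bounded by $w(z)$, we have $\cD(\varphi)\le\av{w\varphi^2}$. This shows that $P_{r/2}$, and hence $P^\circ$, is a positive operator.

Let $\nabla_iF$ be the change in $F(X)$ when $X_i$ is replaced by $X_i^*$. Given that $i\in R$, the set $R'=R\setminus\{i\}$ contains each of the other coordinates independently with probability $r$. Moreover, $\partial_i\varphi=\pm Z_i$, where
\[
Z_i=E\big[\nabla_iF\ \big|\ \omega_i,\ R',\ \text{the labelled pairs in }R',\ (X_j)_{j\notin R'}\big].
\]
Lemma~\ref{lem:cube} and \eqref{eq:half} now give
\begin{equation}\label{eq:step1}
\cE_{r/2,\epsilon}(F)\ge\frac r{2C_0}\sum_{i=1}^dE^{(r)}\big[(1\wedge e^{\eta_i})\,8^{-N_i}Z_i^2\big].
\end{equation}
The superscript records the selection probability of $R'$, and $N_i$ is computed in the cube indexed by $R'\cup\{i\}$.

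\subsection{Averaging over the cube}

Fix $i$ and a value of $\omega_i$ with $\lambda_i<\infty$. Expectations in this subsection are conditional on $\omega_i$. Put $s=1/(2+\lambda_i)$. Let $t$ be the largest of the numbers $1,\frac12,\frac14,\ldots$ such that $t\Delta_\epsilon(\lambda_i)\le2^{-8}$. Then
\begin{equation}\label{eq:t}
t\ge\frac{2^{-9}}{1+\Delta_\epsilon(\lambda_i)}.
\end{equation}

Let $p\in\{1,\frac12,\frac14,\ldots\}$ and $r=pt$. To generate $R'$, select each $j\ne i$ with probability $p$, obtaining a set $U$, and retain each element of $U$ with probability $t$. Let $\mathcal G$ be generated by $U$ and $(X_j)_{j\notin U}$. Given $\mathcal G$, the variables
\[
\xi_j=4sv_j\,\mathbf 1\{j\in R'\},\qquad j\in U,
\]
are independent, and $N_i$ is the number $N$ of Lemma~\ref{lem:trim}.

Convexity of $\log\cosh$ gives $\cosh\{(\frac12-s)y\}\le\{\cosh(y/2)\}^{1-2s}$. So, by \eqref{eq:H},
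\[
H_{j,\epsilon}(s)\ge E(1-e^{-2sv_j})\ge\tfrac14E\{1\wedge(4sv_j)\}.
\]
It follows that $\sum_jE(1\wedge\xi_j\mid\mathcal G)\le4t\Delta_\epsilon(\lambda_i)\le1/64$, and therefore $E(8^{N_i}\mid\mathcal G)\le2$.

The variable $Z_i$ is unchanged if we also condition on $U$ in its definition, and the enlarged $\sigma$-field contains $\mathcal G$. Hence $E(Z_i\mid\mathcal G)=E_U\nabla_iF$. The Cauchy--Schwarz inequality gives
\[
E\big(8^{-N_i}Z_i^2\mid\mathcal G\big)\ge\tfrac12(E_U\nabla_iF)^2 .
\]
The function $E_U\nabla_iF$ is the sum of $\nabla_iF_A$ over the sets $A\ni i$ disjoint from $U$. For fixed $\omega_i$, these terms are orthogonal as functions of the other coordinates. Consequently
\[
E^{(pt)}\big(8^{-N_i}Z_i^2\big)\ge\frac12\sum_{A\ni i}(1-p)^{|A|-1}E(\nabla_iF_A)^2 .
\]

For each $A$, one value of $p$ satisfies $1/(2|A|)<p\le1/|A|$, and for this value $p(1-p)^{|A|-1}\ge1/(2e|A|)$. Different values of $p$ give different values of $r=pt$. Thus
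\begin{equation}\label{eq:step2}
\sum_{r\in\{1,\frac12,\frac14,\ldots\}}r\,E^{(r)}\big(8^{-N_i}Z_i^2\big)\ge\frac t{4e}\sum_{A\ni i}\frac{E(\nabla_iF_A)^2}{|A|}.
\end{equation}

\subsection{Completion of the proof}

Sum \eqref{eq:step1} over $r\in\{1,\frac12,\ldots\}$, apply \eqref{eq:step2} and \eqref{eq:t} for each value of $\omega_i$, and integrate over $\epsilon$. This gives
\[
\sum_{k=1}^\infty\cE_{2^{-k}}(F)\ge\frac1{2^{11}eC_0}\sum_{A\ne\emptyset}\frac1{|A|}\sum_{i\in A}E\,\cQ_i(F_A).
\]
It remains to remove the terms with $k>J$. Put $c_0=2^{-J}$, so that $(1-c_0)^d\ge\frac12$. For $c<c_0$, a given nonempty set $S$ has probability at most $c^{|S|}\le(c/c_0)c_0^{|S|}$ under $P_c$. This is at most $2c/c_0$ times its probability under $P_{c_0}$. Hence $\sum_{k>J}\cE_{2^{-k}}\le2\cE_{c_0}$, and the left side above is at most $3J\cE^\circ(F)$. This proves \eqref{eq:star} with $a=10^{-10}$. \qed

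\begin{proof}[Proof of Corollary \ref{cor:simple}]
Part (i) is immediate from Theorem~\ref{thm:main}. For (ii), the inequality $1\wedge e^y\le e^{y/2}$ gives
\[
\alpha\le\prod_j\{1-H_{j,\epsilon}(\tfrac12)\}\le e^{-\Delta_\epsilon(0)}.
\]
By \eqref{eq:mono}, $\Delta_\epsilon(\lambda)\le\log(1/\alpha)$ for all $\lambda$. Hence $\Lambda\ge\gamma/\{1+\log(1/\alpha)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
The spectrum of $P^\circ$ lies in $[0,1]$. By the spectral theorem, the asymptotic variance lies between $v^\circ$ and $2v^\circ$, where
\[
v^\circ=\sup_F\big[2\pi\{h(x_i)F\}-\cE^\circ(F)\big].
\]
Restricting to $F=u(x_i)$ and using \eqref{eq:upper} gives $v^\circ\ge Jv(h)/(2e^3)$. For general $F$, we have $\pi\{h(x_i)F\}=\pi_i(hF_{\{i\}})$, while \eqref{eq:star} gives $J\cE^\circ(F)\ge a\cQ_i(F_{\{i\}})$. Hence $v^\circ\le Jv(h)/a$.
\end{proof}

\section{Proof of Theorem \ref{thm:example}}
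\label{S:example}

The interval $I$ has probability $2/(d+1)\le\frac12$. With probability $\{(d-1)/(d+1)\}^d\ge\frac18$, no coordinate lies in $I$. Since $\eta_j\ge0$ whenever $x_j\notin I$, the acceptance rate is at least $\frac18$. Applying the same argument to the coordinates other than $i$, we find that $\cE_{P_1}(u(x_i))$ is at least $\frac18$ times the one-dimensional Metropolis form of $u$.

The increment $b_i\epsilon$ is uniform on $[\frac14,\frac34]$ modulo $1$, and its nonconstant Fourier coefficients have modulus at most $\frac23$. The one-dimensional form is therefore at least
\[
\tfrac13(\min f)\Var_{\rm Leb}u\ge\tfrac16\Var_fu .
\]
Hence $\Gap_1(P_1)\ge1/48$, and (iii) follows from Corollary~\ref{cor:simple}(i).

Now consider any algorithm of the kind described in (iv). For a nonempty set $A$, start from $\pi$ conditioned on the event $\{x_j\in I\text{ for all }j\in A\}$, which has probability at most $\frac12$. The chain can leave this event only if $S\cap A\ne\emptyset$. Each $j\in S\cap A$ is proposed outside $I$, so $e^{\eta_j}=\frac12$. The other coordinates are independent given the step sizes, with $Ee^{\eta_j}=1$. Using the indicator of the event as a test function, we get
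\begin{equation}\label{eq:test}
\Gap\le2E\big[2^{-|S\cap A|}\mathbf 1\{S\cap A\ne\emptyset\}\big].
\end{equation}
The choices $A=\{1\}$ and $A=\{1,\ldots,d\}$ give $\Gap(P_c)\le\min\{c,\,2(1-c/2)^d\}$. This completes (i) and proves (ii).

For (iv), let $A$ contain each coordinate independently with probability $p\ge1/d$. Then $A$ is nonempty with probability at least $\frac12$. Averaging \eqref{eq:test} over $A$ gives
\[
\Gap\le4E\big[(1-p/2)^{|S|}-(1-p)^{|S|}\big].
\]
Sum over $p=2^{-k}$ for $0\le k\le\lfloor\log_2d\rfloor$. The right sides telescope to at most $4$, which proves (iv). \qed

\section{Proof of Theorem \ref{thm:iid}}
\label{S:iid}

Write $H_\epsilon$ for the function \eqref{eq:H} of the move $\epsilon\in\mathbb S$. For a shared innovation, the defect is $\Delta_\epsilon(\lambda)=d\cdot H_\epsilon(1/(2+\lambda))$. Given $(S,\epsilon_1,\ldots,\epsilon_d)$, put
\[
H_S(s)=\sum_{j\in S}H_{\epsilon_j}(s),\qquad M_i=\sup_{0<s\le1/2}\{1+d\cdot H_{\epsilon_i}(s)\}\,e^{-H_S(s)} .
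\]
All the functions $H_{\epsilon_j}$ are continuous and nondecreasing on $(0,\frac12]$. On the interval where $n\le H_S<n+1$, the sum of their suprema over $j\in S$ is therefore the supremum of their sum, which is at most $n+1$. Hence
\[
\sum_{i\in S}M_i\le d+d\sum_{n\ge0}(n+1)e^{-n}\le4d .
\]
It follows that
\[
\varrho_0(B)=\frac1{4d}E\sum_{i\in S}M_i\mathbf 1\{\epsilon_i\in B\}
\]
is a measure of total mass at most one. Let $\varrho\ge\varrho_0$ be a probability measure on $\mathbb S$, and let $\cQ_\varrho$ be its form \eqref{eq:Q}.

The product in \eqref{eq:tag} is at most $e^{1-H_S(s_i)}\le eM_i/\{1+\Delta_{\epsilon_i}(|\eta_i|)\}$. Therefore, for every $u$,
\[
\Gap_1(P)\Var_{\pi_1}u\le\frac1d\sum_{i=1}^d\cE_P(u(x_i))\le4e^2\cQ_\varrho(u).
\]
This is the first assertion. The second follows from Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:mrf}}
\label{S:mrf}

In this section, $\asymp$, $\lesssim$ and $\gtrsim$ involve constants depending only on $D$ and $K$. We write $E_U$ for conditional expectation under $\pi$ given the coordinates outside $U$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\pi)$. Put $L_i=\mathrm{Id}-E_{\{i\}}$ and $L=\sum_iL_i$. By assumption, $L\ge\kappa$ on centred functions.

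\subsection{Reduction to the product case}

Let $B_j$ consist of $j$ and its neighbours. Fix a colour class $C$, and condition on the configuration $W$ outside $\bigcup_{j\in C}B_j$. The blocks $B_j$, $j\in C$, are disjoint and have no edges between them, so they are conditionally independent. Each block has conditional density $\asymp1$ with respect to $\bigotimes_{k\in B_j}\pi_k$.

We regard each block as one coordinate, with a move that changes only its centre. The log ratio $\eta_j$ of this move is a function of $(x_{B_j},b_j)$ that does not involve $W$. It differs by at most $2DK$ from the log ratio $\eta_j^0$ computed under $\pi_j$.

Define $\bar\Delta_\epsilon$ from the right side of \eqref{eq:H}, by summing over $j\in C$ and taking the expectations with $x_{B_j}\sim\bigotimes_{k\in B_j}\pi_k$. The integrand is nonnegative, so the defect given $W$ is $\asymp\bar\Delta_\epsilon$. Also, $\bar\Delta_\epsilon$ satisfies \eqref{eq:mono}, and hence $\bar\Delta_\epsilon(|\eta_i|)\asymp\bar\Delta_\epsilon(|\eta_i^0|)$.

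For $i\in C$, let $\bar\cQ_i$ be the form \eqref{eq:Q} on $L^2(\pi_i)$ built from $\eta_i^0$ and $\bar\Delta_\epsilon$. Let $\bar\Lambda$ be the smallest gap of these forms over all sites of all classes. Given $W$, the form \eqref{eq:Q} of block $i$ satisfies
\[
\cQ_i^W(u)\asymp\int\bar\cQ_i\big(u(\cdot,x_{B_i\setminus\{i\}})\big)\prod_{k\in B_i\setminus\{i\}}\pi_k(dx_k)
\gtrsim\bar\Lambda\,E\{(L_iu)^2\mid W\}.
\]
The marginal law of $X_i$ has density $\asymp1$ with respect to $\pi_i$. Applying \eqref{eq:upper} conditionally on $W$, we obtain
\begin{equation}\label{eq:mrfup}
\Gap_1(P_c)\lesssim\bar\Lambda,\qquad\Gap_1(P^\circ)\lesssim\bar\Lambda/J .
\end{equation}

For nonempty $A\subseteq C$, let $F_A$ now denote the component of $F$ in the orthogonal decomposition over the blocks of $C$, given $W$. Applying \eqref{eq:star} conditionally on $W$, we obtain
\begin{equation}\label{eq:mrflow}
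J\cE^\circ(F)\gtrsim\bar\Lambda\,\Sigma_1,\qquad
\Sigma_1=\sum_C\sum_{\emptyset\ne A\subseteq C}\frac1{|A|}\sum_{i\in A}\|L_iF_A\|^2 .
\end{equation}

\subsection{Use of the gap of the Gibbs sampler}

We show that $\Sigma_1\gtrsim\kappa\|F\|^2$ for centred $F$. Let $g$ be the centred solution of $Lg=F$. For $i\in C$, the projection $L_i$ commutes with the decomposition over the blocks of $C$, and it annihilates the components with $i\notin A$. Hence
\[
\|F\|^2=\sum_i(L_iF,L_ig)=\sum_C\sum_{A\subseteq C}\sum_{i\in A}(L_iF_A,L_ig_A)\le\sqrt{\Sigma_1\Sigma_2},
\]
where
\[
\Sigma_2=\sum_C\sum_{A\subseteq C}|A|\sum_{i\in A}\|L_ig_A\|^2=\sum_C\sum_{i,j\in C}\|(\mathrm{Id}-E_{B_j})L_ig\|^2 .
\]
The terms with $j=i$ sum to $(g,Lg)$. For $j\ne i$, the Efron--Stein inequality and the bounds on the conditional density of a block give
\[
\|(\mathrm{Id}-E_{B_j})L_ig\|^2\lesssim\sum_{k\in B_j}\|L_kL_ig\|^2 .
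\]
For a given $i$, each site $k$ occurs at most once in these sums, and it is neither equal nor adjacent to $i$.

For any two distinct non-adjacent sites, $L_i$ and $L_k$ commute, so $\|L_kL_ig\|^2=(L_ig,L_kg)$. Expand $\|Lg\|^2$ and bound the adjacent pairs by the Cauchy--Schwarz inequality. This shows that the sum over all ordered pairs of distinct non-adjacent sites is at most $\|Lg\|^2+D\,(g,Lg)$. Since $(g,Lg)\le\|F\|^2/\kappa$, we conclude that $\Sigma_2\lesssim\|F\|^2/\kappa$.

Thus $\Sigma_1\gtrsim\kappa\|F\|^2$. The theorem follows from \eqref{eq:mrfup} and \eqref{eq:mrflow}. \qed

\section{Proof of Corollary \ref{cor:add}}
\label{S:add}

Here $\Delta_\epsilon(0)=d\cdot\delta(\epsilon)$. By Theorem~\ref{thm:main}, it suffices to show that $\Lambda\asymp\sigma^2/(1+d\sigma^\beta)$. Put
\[
q_\epsilon(u)=\frac12\int\{u(x+\epsilon)-u(x)\}^2\{f(x)\wedge f(x+\epsilon)\}\,dx .
\]
Unimodality and the Cauchy--Schwarz inequality give $q_{k\epsilon}\le k^2q_\epsilon$ for every positive integer $k$. Taking $k=\lceil1/\sigma\rceil$, we obtain
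\[
\frac1\sigma\int_0^\sigma q_\epsilon(u)\,d\epsilon\ge\frac{\sigma^2}8\int_0^1q_\epsilon(u)\,d\epsilon\gtrsim\sigma^2\Var_fu .
\]
Since $\Delta_\epsilon(\lambda)\le\Delta_\epsilon(0)\lesssim d\sigma^\beta$, the lower bound follows.

For the upper bound, take $u(x)=x$. By \eqref{eq:mono},
\[
\frac1{1+\Delta_\epsilon(|\eta_i|)}\le\frac{1+|\eta_i|/2}{1+\Delta_\epsilon(0)}.
\]
By \eqref{eq:half}, $E\{(1\wedge e^{\eta_i})(1+|\eta_i|/2)\mid\epsilon\}\le2$. Hence
\[
\cQ_i(u)\le E\frac{\epsilon^2}{1+\Delta_\epsilon(0)}\lesssim\frac{\sigma^2}{1+d\sigma^\beta},
\]
where the last step uses $\beta\le2$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} \textbf{34}. arXiv:2211.08959.

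Andrieu, C. and Power, S. (2026). A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains. arXiv:2612.42881.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

B\'edard, M. (2007). Weak convergence of Metropolis algorithms for non-i.i.d. target distributions. \emph{Ann. Appl. Probab.} \textbf{17}, 1222--1244.

Breyer, L. A. and Roberts, G. O. (2000). From Metropolis to diffusions: Gibbs states and optimal scaling. \emph{Stochastic Process. Appl.} \textbf{90}, 181--206.

Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. and Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. \emph{Conference on Learning Theory}.

Dey, K. K. and Bhattacharya, S. (2017). A brief tutorial on transformation based Markov Chain Monte Carlo and optimal scaling of the additive transformation. \emph{Braz. J. Probab. Stat.} \textbf{31}. arXiv:1307.1446.

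Dutta, S. and Bhattacharya, S. (2014). Markov chain Monte Carlo based on deterministic transformations. \emph{Stat. Methodol.} \textbf{16}, 100--116.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9}, 586--596.

Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis--Hastings algorithms. arXiv:2601.19710.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} \textbf{46}, 1159--1194.

Lee, Y. T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. \emph{Advances in Neural Information Processing Systems} \textbf{34}.

Neal, P. and Roberts, G. O. (2006). Optimal scaling for partially updating MCMC algorithms. \emph{Ann. Appl. Probab.} \textbf{16}, 475--515.

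Neal, P., Roberts, G. O. and Yuen, W. K. (2012). Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. \emph{Ann. Appl. Probab.} \textbf{22}, 1880--1927.

Qin, Q. (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

Qin, Q., Ju, N. and Wang, G. (2023). Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} \textbf{7}, 110--120.

Secchi, C. and Zanella, G. (2025). Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.

Tierney, L. (1998). A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} \textbf{8}, 1--9.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} \textbf{47}, 85--93.

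}

\end{document}
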